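# How Good are Low-Dimensional Embeddings in Gaussian Process Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable Gaussian process models often map their $D$-dimensional inputs to $d<D$ dimensions before applying a kernel. We determine, up to logarithmic factors, how well such a model can approximate a given Gaussian process in Kullback–Leibler divergence when the embedding is the best among all maps. For a Matérn kernel of smoothness $\nu>1$, or the Gaussian kernel ($\nu=\infty$), the answer is governed by $s=D-d+d/\nu$. With $N$ observations, a Mercer truncation in the latent space needs rank $\varepsilon^{-s/2}$ to reach divergence $\varepsilon N$. Exact inference in the latent space cannot bring the divergence below $N^{s/(s+2)}$, nor the mean squared error below $N^{-2/(s+2)}$. All three rates are attained. Random Fourier features escape these limits: already with $d=1$, they match any bounded feature map on the original inputs at twice its rank.

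## 1 Introduction

Gaussian process (GP) regression conditions a Gaussian prior over functions on noisy evaluations (Rasmussen and Williams 2006). Exact inference from $N$ observations takes cubic time, and a kernel of rank $r$ lowers this to $O(Nr^2)$. Daskalakis, Dellaportas, and Panos (2022) measure the resulting loss by the Kullback–Leibler (KL) divergence between the two marginal likelihoods. They give ranks at which random features and truncated Mercer expansions make it at most $\varepsilon N$, and their bounds favor Mercer.

These ranks grow exponentially with the input dimension $D$. Their Mercer implementation therefore first projects each input $x$ to a latent point $g(x)\in\mathbb R^d$. Their supplement takes $g$ to be a neural network, giving *deep Mercer* and *deep Fourier* GPs, with $d$ as small as one. Their theorems then compare the low-rank model with the exact GP on the latent points. They leave open how far it is from the GP on the original inputs.

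We ask what the embedding itself costs. We let $g$ be any map, so our lower bounds hold for every architecture. For a target kernel of smoothness $\nu\in(1,\infty]$, the cost is described by

$$s=D-d+\frac d\nu .$$

The rank that gives divergence $\varepsilon N$ for large $N$ is as follows.

| Model | Gaussian target | Matérn target |
|---|---|---|
| Mercer on the original inputs (sufficient, known) | $\log^D(1/\varepsilon)$ | $\varepsilon^{-D/(2\nu)}$ |
| Deep Fourier, any $d\ge1$ (sufficient, Thm 2) | $\log^D(1/\varepsilon)$ | $\varepsilon^{-D/(2\nu)}$ |
| Deep Mercer (necessary and sufficient up to logarithms, Thm 3) | $\varepsilon^{-(D-d)/2}$ | $\varepsilon^{-s/2}$ |

An embedding thus reverses the ranking of the two approximations, and for the Gaussian kernel the gap is between polylogarithmic and polynomial rank. Removing the truncation does not remove the obstacle. The best exact GP on latent points has divergence $N^{s/(s+2)}$ and mean squared error $N^{-2/(s+2)}$, up to logarithms (Thm 5). A deep Fourier model can therefore be far more accurate than the exact latent GP that it is designed to imitate.

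The exponent has a geometric reading. Smooth functions of $d$ latent coordinates describe the target along a $d$-dimensional surface. To pass within $\delta$ of most inputs, that surface needs volume $\delta^{-(D-d)}$, and each unit of volume needs $\delta^{-d/\nu}$ basis functions. Our upper bounds construct such a surface. Our lower bounds assume nothing about $g$. They show that a better model would give an impossibly short description of the random inputs.

**Paper Roadmap.** Sec 2 reviews earlier work and Sec 3 defines the models. Sec 4 states our results for Fourier features (Sec 4.1), Mercer truncation (Sec 4.2), and exact inference and prediction (Sec 4.3). Sec 5 lists limitations. Proofs are in the appendix.

## 2 Related work

GPs on transformed inputs go back at least to Sampson and Guttorp (1992), and were combined with neural networks by Calandra et al. (2016) and Wilson et al. (2016). Ober, Rasmussen, and van der Wilk (2021) show that such models can overfit. Osborne and Teckentrup (2023) prove convergence rates for non-stationary and deep GP regression, and Stephenson (2026) studies neural feature maps as low-rank approximations. Lower bounds are known for inducing points (Burt, Rasmussen, and van der Wilk 2020) and for GP priors on compositional functions (Giordano, Ray, and Schmidt-Hieber 2022). We know of no earlier lower bound in terms of the latent dimension that holds for all embeddings.

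The closest result concerns the Kolmogorov–Arnold representation. Schmidt-Hieber (2021) writes functions on the cube as $h\circ g$, with one scalar map $g$ derived from a space-filling curve. He shows that no approximation rate is lost up to Lipschitz smoothness, which corresponds to $s=D$ in our notation. He also observes that his map transfers no higher smoothness, and suggests a discrepancy in that range. For GP sample paths we determine this discrepancy over all maps. The optimal exponent for $d=1$ is $D-1+1/\nu$, strictly between $D$ and the unconstrained $D/\nu$.

We borrow several tools.

- Our embedding generalizes the windings behind rank-one lattices and Lissajous curves (Bos, De Marchi, and Vianello 2017). We bound its covering radius by a test-function argument in the style of Yudin (1995).
- Counting sign patterns to bound nonlinear approximation is due to Warren (1968).
- Our rational approximation of a step function follows Newman (1964) and Beigel, Reingold, and Spielman (1995).
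- Thm 2 combines the flat limit of kernels (Driscoll and Fornberg 2002) with irrational windings, which Yarotsky (2021) uses to build very expressive networks.

## 3 Preliminaries

### 3.1 GP regression

Fix $1\le d<D$ and $\sigma>0$. The inputs $X=(x_i)_{i=1}^N$ are independent samples from a distribution $\mu$ on $[0,1]^D$ with bounded density. The responses are $y=f(X)+\mathcal N(0,\sigma^2I)$, where $f$ is a centered GP with kernel

$$k(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}S(\omega)\,d\omega,\qquad k(x,x)=1 .$$

Either $k$ is Gaussian, and we set $\nu=\infty$, or $k$ is Matérn with $\nu>1$, so that $S(\omega)\asymp(1+|\omega|)^{-2\nu-D}$. In both cases $\int|\omega|^2S<\infty$.

Write $K=(k(x_i,x_j))_{ij}$ and $A=K+\sigma^2I$. An approximate model has covariance $B=\Sigma+\tau^2I$, with $\Sigma\succeq0$ and any $\tau>0$. We study

$$\mathrm{KL}(\Sigma,\tau)=\mathrm{KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(0,B)\big).$$

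We also study the total squared error of the approximate posterior mean, given $X$. That mean depends only on $\Sigma/\tau^2$, so here we take $\tau=\sigma$:

$$\mathrm{Err}(\Sigma)=\mathbb E\,|\Sigma B^{-1}y-f(X)|^2=\sigma^4\,\mathrm{Tr}(B^{-2}K)+\sigma^2\,\mathrm{Tr}(\Sigma^2B^{-2}).\tag{1}$$

The letters $c,C$ denote small and large positive constants that may change from line to line. They depend only on $D,d,k,\sigma$, the density bound, and the exponent $\alpha$ of Sec 3.2. The operator norm is $\|\cdot\|$.

Let $e_\omega=(e^{\mathrm i\omega\cdot x_i})_i$, so that $K=\int e_\omega e_\omega^*S(\omega)\,d\omega$. For every orthogonal projection $\Pi$,

$$\mathrm{Tr}((I-\Pi)K)=\int|(I-\Pi)e_\omega|^2S(\omega)\,d\omega.\tag{2}$$

We need two standard consequences. If $|\omega|\le cq$, then $e^{\mathrm i\omega\cdot x}$ is within $2^{-q}$ on the cube of its Taylor polynomial of degree less than $q$. Put $E_q=4^{-q}+\int_{|\omega|>cq}S$ and project onto these polynomials. In $L^2(\mu)$, this shows that the Mercer eigenvalues of $k$ beyond the first $q^D$ sum to at most $E_q$. On the sample, since $A^{-1}K\preceq I$ and $A^{-1}K\preceq K/\sigma^2$, it shows that

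$$\mathrm{Tr}(A^{-1}K)\le\min_q\,\big(q^D+NE_q/\sigma^2\big)\le CN^{\frac{s}{s+2}-c}.\tag{3}$$

The last step uses $D/\nu<s$.

### 3.2 GP regression through an embedding

An *embedding* is any map $g:[0,1]^D\to\mathbb R^d$. Put $z_i=g(x_i)$. We consider three kinds of model.

- A **deep Fourier model** of rank $2m$ has $\Sigma_{ij}=\frac am\sum_{l=1}^m\cos(\eta_l\cdot(z_i-z_j))$, with signal variance $a$ and frequencies $\eta_l\in\mathbb R^d$.
- A **deep Mercer model** of rank $r$ expands a Gaussian kernel on $\mathbb R^d$, of any variance and length scales, under a product Gaussian measure. It keeps the first $r$ eigenfunctions in order of total degree and evaluates the truncated kernel at the $z_i$. These eigenfunctions are polynomials of degree at most $Cr^{1/d}$ times one common positive function.
- An **exact latent model** has $\Sigma_{ij}=\int_0^\infty e^{-u^2|z_i-z_j|^2/2}\,d\rho(u)$. For a fixed $\alpha>0$, the measure $\rho$ has mass at most $N^\alpha$, of which at most $1/N$ lies outside $[N^{-\alpha},N^\alpha]$.

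For suitable $\alpha$, the last class includes Gaussian, Matérn and rational quadratic latent kernels of fixed shape and polynomially bounded signal variance. Length scales can be absorbed into $g$.

In our lower bounds, the embedding and all hyperparameters may depend on $X$. In our upper bounds they do not.

## 4 Approximation guarantees

We begin with a general fact about covariance matrices. Its second part says that an accurate model has few large eigenvalues, and that a subspace capturing $\Sigma$ must also capture $K$.

**Proposition 1** (Proof in Appendix A). *Let $K,\Sigma\succeq0$ be $N\times N$ matrices with $\mathrm{Tr}\,K\le N$.*

*(a) If $\tau=\sigma$, then $2\,\mathrm{KL}(\Sigma,\sigma)$ and $\mathrm{Err}(\Sigma)/\sigma^2$ are both at most $\mathrm{Tr}(B^{-1}K)+\log\det(I+\Sigma/\sigma^2)$.*

*(b) Suppose either that $T\ge\mathrm{Err}(\Sigma)$, or that $\mathrm{KL}(\Sigma,\tau)\le N/11$ and $T\ge\mathrm{KL}(\Sigma,\tau)+\mathrm{Tr}(A^{-1}K)$. Then at most $CT$ eigenvalues of $\Sigma$ are $4\sigma^2$ or larger, and every orthogonal projection $\Pi$ satisfies*

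$$\mathrm{Tr}((I-\Pi)K)\le C\,\big(1+\|(I-\Pi)\Sigma\|\big)^2\,T.\tag{4}$$

### 4.1 Guarantees for deep Fourier models

In the implementation of Daskalakis et al., the frequencies are drawn once and the embedding is chosen afterwards. In that order, one latent coordinate suffices.

**Theorem 2** (Proof in Appendix A). *Draw $\eta_1,\dots,\eta_m$ independently from any density on $\mathbb R^d$. Almost surely the following holds. For every $N\ge2$ and every $\phi:[0,1]^D\to\mathbb R^m$ with $|\phi|\le1$, there is an embedding whose deep Fourier model with $a=mN^2$ satisfies, for all $X$,*

$$\mathrm{KL}(\Sigma,\sigma)\le\mathrm{KL}(\Phi\Phi^\top,\sigma)+C\log(mN),$$

*where $\Phi$ has rows $\phi(x_i)$. In particular, $\mathbb E_X\mathrm{KL}(\Sigma,\sigma)\le\varepsilon N+C\log(mN)$ is attained at rank $O(\log^D(1/\varepsilon))$ for the Gaussian kernel and $O(\varepsilon^{-D/(2\nu)})$ for the Matérn kernel.*

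### 4.2 Guarantees for deep Mercer models

**Theorem 3** (Proof in Appendix A). *Let $0<\varepsilon<c$.*

*(i) There is a deep Mercer model with unit signal variance and rank*

$$r\le C\,\varepsilon^{-s/2}\log^{3d}(1/\varepsilon)$$

*such that $\mathrm{KL}(\Sigma,\sigma)\le\varepsilon N+Cr\log N$ for all $N\ge2$ and all $X$.*

*(ii) Let $N\ge\varepsilon^{-1-s/2}$. With probability at least $1-2e^{-N/32}$, every deep Mercer model with $\mathrm{KL}(\Sigma,\tau)\le\varepsilon N$ has*

$$r\ge c\,\varepsilon^{-s/2}\log^{-3d}(1/\varepsilon).$$

For the Gaussian kernel, dropping a single dimension thus raises the rank from polylogarithmic to about $\varepsilon^{-1/2}$. The same argument shows that Fourier features avoid this cost only by using large phases.

**Proposition 4** (Proof in Appendix A). *Let $\varepsilon$ and $N$ be as in Thm 3(ii). With the same probability, every deep Fourier model with $a\le N^\alpha$ and $\mathrm{KL}(\Sigma,\tau)\le\varepsilon N$ satisfies*

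$$\Big(\max_{i,l}|\eta_l\cdot z_i|+\log N\Big)^d\ge c\,\varepsilon^{-s/2}\log^{-3d}(1/\varepsilon).$$

### 4.3 Guarantees for exact inference and prediction

**Theorem 5** (Proof in Appendix A). *Let $N\ge C$. With probability at least $1-2e^{-N/32}$, every exact latent model and every $\tau>0$ satisfy*

$$\min\{\mathrm{KL}(\Sigma,\tau),\,\mathrm{Err}(\Sigma)\}\ge N^{\frac s{s+2}}(\log N)^{-5d}.$$

*Conversely, there is an embedding for which the latent kernel $e^{-|z-z'|^2/2}$ gives, for all $X$,*

$$\max\{\mathrm{KL}(\Sigma,\sigma),\,\mathrm{Err}(\Sigma)\}\le N^{\frac s{s+2}}(\log N)^{5d}.$$

For example, take the Gaussian kernel with $D=3$ and $d=1$. The best exact latent model has divergence about $\sqrt N$ and mean squared error $\mathrm{Err}/N$ about $N^{-1/2}$. The original GP has mean squared error about $1/N$. By Thm 2, a deep Fourier model of rank $O(\log^3N)$ has expected divergence $O(\log N)$.

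These results apply to embeddings that are fixed, built from the inputs, or learned on other tasks. An embedding may also be fitted to training responses and then judged by its predictive density on test points. For a given training set, this does not improve the exponent in Thm 3.

**Proposition 6** (Proof in Appendix A). *Regard $X$ as $N$ test inputs, and add $N_0$ training inputs in the cube. Let $P$ be the true GP, and let $Q$ be a deep Mercer model chosen using all inputs and $y_{\rm train}$. Suppose that $\varepsilon'=\varepsilon(1+N_0/\sigma^2)<c$ and $N\ge\varepsilon^{-1-s/2}$. With probability at least $1-2e^{-N/32}$, the bound*

$$\mathrm{KL}\big(P(y_{\rm test}\mid y_{\rm train})\,\|\,Q(y_{\rm test}\mid y_{\rm train})\big)\le\varepsilon N$$

*forces $r\ge c\,(\varepsilon')^{-s/2}\log^{-3d}(1/\varepsilon')$.*

## 5 Limitations

Our results are asymptotic for fixed $D$, and we report no experiments. The powers of the logarithms are not optimized. The upper bounds show that good embeddings exist, but not that training finds them, and the embedding of Thm 2 is extremely irregular. Thm 5 does not bound the error of a network fitted to the same responses, because such a network can carry out the regression itself.

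## References

Beigel, R.; Reingold, N.; and Spielman, D. 1995. PP is closed under intersection. *J. Comput. Syst. Sci.* 50.

Bos, L.; De Marchi, S.; and Vianello, M. 2017. Trivariate polynomial approximation on Lissajous curves. *IMA J. Numer. Anal.* arXiv:1502.04114.

Burt, D.; Rasmussen, C. E.; and van der Wilk, M. 2020. Convergence of sparse variational inference in Gaussian processes regression. *JMLR* 21.

Calandra, R.; Peters, J.; Rasmussen, C. E.; and Deisenroth, M. 2016. Manifold Gaussian processes for regression. *IJCNN*.

Daskalakis, C.; Dellaportas, P.; and Panos, A. 2022. How good are low-rank approximations in Gaussian process regression? *AAAI*. arXiv:2004.01584.

Driscoll, T.; and Fornberg, B. 2002. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43.

Giordano, M.; Ray, K.; and Schmidt-Hieber, J. 2022. On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764.

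Goldberg, P.; and Jerrum, M. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Newman, D. J. 1964. Rational approximation to $|x|$. *Michigan Math. J.* 11.

Ober, S.; Rasmussen, C. E.; and van der Wilk, M. 2021. The promises and pitfalls of deep kernel learning. *UAI*.

Osborne, C.; and Teckentrup, A. 2023. Convergence rates of non-stationary and deep Gaussian process regression. arXiv:2312.07320.

Rasmussen, C. E.; and Williams, C. 2006. *Gaussian Processes for Machine Learning*. MIT Press.

Sampson, P.; and Guttorp, P. 1992. Nonparametric estimation of nonstationary spatial covariance structure. *JASA* 87.

Schmidt-Hieber, J. 2021. The Kolmogorov–Arnold representation theorem revisited. *Neural Networks* 137. arXiv:2007.15884.

Stephenson, A. 2026. Scalable Gaussian process inference via neural feature maps. arXiv:2605.10285.

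Warren, H. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.

Wilson, A. G.; Hu, Z.; Salakhutdinov, R.; and Xing, E. 2016. Deep kernel learning. *AISTATS*.

Yarotsky, D. 2021. Elementary superexpressive activations. *ICML*.

Yudin, V. A. 1995. Coverings of a sphere and extremal properties of orthogonal polynomials. *Discrete Math. Appl.* 5.

## A Omitted proofs

### Proof of Proposition 1

Let $\beta_i$ be the eigenvalues of $M=A^{1/2}B^{-1}A^{1/2}$, and let $\psi(\beta)=\beta-1-\log\beta$. Then

$$2\,\mathrm{KL}=\mathrm{Tr}(B^{-1}A)-N+\log\det B-\log\det A=\sum_i\psi(\beta_i).\tag{5}$$

(a) In (5), use $\sigma^2\mathrm{Tr}\,B^{-1}\le N$ and $\det A\ge\sigma^{2N}$. In (1), use $\sigma^2B^{-2}\preceq B^{-1}$ and $u^2/(1+u)^2\le\log(1+u)$ for $u\ge0$.

(b) For $t>0$, write $(I-\Pi)K^{1/2}=(I-\Pi)(\Sigma+tI)\cdot(\Sigma+tI)^{-1}K^{1/2}$. Taking Frobenius norms,

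$$\mathrm{Tr}((I-\Pi)K)\le\big(t+\|(I-\Pi)\Sigma\|\big)^2\,\mathrm{Tr}\big((\Sigma+tI)^{-2}K\big).\tag{6}$$

If $T\ge\mathrm{Err}$, both claims follow from (1) and from (6) with $t=\sigma^2$.

Now assume the hypothesis on KL, and suppose $\Sigma$ has $J$ eigenvalues of size at least $4\sigma^2$. At most $2\,\mathrm{Tr}(A^{-1}K)$ eigenvalues of $K$ exceed $\sigma^2$. Hence $v^\top Av\le\frac12v^\top Bv$ on a subspace of dimension at least $J-2\,\mathrm{Tr}(A^{-1}K)$, and at least that many $\beta_i$ are at most $1/2$. Since $\psi(1/2)>2/11$, we get $J\le11T$.

Next, $M\preceq2I+(M-2I)_+$ and $0\preceq A^{-1/2}KA^{-1/2}\preceq I$. Since $(\beta-2)_+\le2\psi(\beta)$,

$$\mathrm{Tr}(B^{-1}K)=\mathrm{Tr}\big(MA^{-1/2}KA^{-1/2}\big)\le2\,\mathrm{Tr}(A^{-1}K)+4\,\mathrm{KL}\le4T.$$

Finally, put $t=2(1+\sigma^2)$. If $\tau^2>t$, the $\beta_i$ have mean below $1/2$, and Jensen's inequality gives $\mathrm{KL}>N/11$. So $\tau^2\le t$, whence $(\Sigma+tI)^{-2}\preceq t^{-1}B^{-1}$. Now (6) gives (4). $\square$

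### Proof of Theorem 2

Almost surely, the first coordinates of the $\eta_l$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, $(\eta_l\cdot z)_l$ is then dense modulo $2\pi$ as $z$ runs along the first axis. We can therefore choose a finite-valued $g$ and vectors $\theta(x)\in\mathbb R^m$ with

$$\eta_l\cdot g(x)\equiv\theta_l(x)\pmod{2\pi},\qquad|\theta(x)-\phi(x)/N|\le N^{-3}.$$

Then $\Sigma=UU^\top+WW^\top$, where $U_{il}=N\sin\theta_l(x_i)$ and $W_{il}=N\cos\theta_l(x_i)$.

Since $|\theta|\le2/N$, the rows of $U-\Phi$ have norm at most $C/N^2$. Hence $\|UU^\top-\Phi\Phi^\top\|\le C/N$. Replacing $\Phi\Phi^\top$ by $UU^\top$ changes the trace in (5) by at most $\sigma^{-4}(C/N)\mathrm{Tr}\,A\le C$. It changes the log-determinant by at most $C/\sigma^2$.

Adding $WW^\top$ can only lower the trace, and it raises the log-determinant by at most $\log\det(I+WW^\top/\sigma^2)$. Write $W=N\mathbf 1_N\mathbf 1_m^\top+E$, where $\|E\|_F^2\le4/N$. Then $WW^\top\preceq2mN^2\mathbf 1_N\mathbf 1_N^\top+2EE^\top$. The increase is thus at most $\log(1+2mN^3/\sigma^2)+C$, which proves the first claim.

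For the second, let $\phi$ consist of the first $m=q^D$ Mercer features of $k$. Since $\Phi\Phi^\top\preceq K$, (5) gives $\mathrm{KL}(\Phi\Phi^\top,\sigma)\le\mathrm{Tr}(K-\Phi\Phi^\top)/(2\sigma^2)$, as in Proposition 1 of Daskalakis et al. The expectation is at most $NE_q/(2\sigma^2)$. Finally, $E_q\le Ce^{-cq}$ for the Gaussian kernel and $E_q\le Cq^{-2\nu}$ for the Matérn kernel. $\square$

### Proof of Theorem 3(i)

We first wind a $d$-dimensional torus evenly through a $D$-dimensional one.

**Lemma 7.** *For every integer $b\ge2$ there is an integer $D\times d$ matrix $M$, with entries of size at most $Cb^{D-d}$, such that every $x\in\mathbb R^D$ is within $Cb^{-d}$ of $M\theta+2\pi\mathbb Z^D$ for some $\theta\in[0,2\pi]^d$.*

*Proof.* For $0\le j<D$ and $0\le i<d$, set

$$M_{ji}=P_i(j)\,b^{\,j-i},\qquad P_i(j)=\prod_{l=0}^{i-1}(j-l)\prod_{l=D-d+i+1}^{D-1}(j-l).$$

This is nonzero exactly when $0\le j-i\le D-d$, so the entries are integers of the stated size. The $P_i$ have degree $d-1$, and $(P_i(j))_{i,j<d}$ is triangular with nonzero diagonal. Hence they span the polynomials of degree less than $d$.

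Suppose $M^\top\mathbf k=0$ with $\mathbf k\in\mathbb Z^D\setminus\{0\}$. Then $\sum_j\mathbf k_jP(j)b^j=0$ whenever $\deg P<d$. So the monic polynomial $(u-b)^d$ divides $\sum_j\mathbf k_ju^j$ in $\mathbb Z[u]$. The lowest nonzero coefficient is then a multiple of $Q=b^d$, and $|\mathbf k|_\infty\ge Q$.

Consequently, a trigonometric polynomial in $\varphi$ of degree less than $Q$ in each variable has the same mean over $\varphi=M\theta-x$, with $\theta$ uniform, as over the whole torus. Apply this to $U$ and to each $U\cos\varphi_j$, where

$$U(\varphi)=\prod_j\Big|\sum_{l=1}^{Q-1}a_le^{\mathrm il\varphi_j}\Big|^2,\qquad a_l=\sin(\pi l/Q).$$

Since $a_{l-1}+a_{l+1}=2a_l\cos(\pi/Q)$, the mean of $U\cos\varphi_j$ is $\cos(\pi/Q)$ times the mean of $U$, which is positive. As $U\ge0$, some $\theta$ has $\sum_j(1-\cos\varphi_j)\le D(1-\cos(\pi/Q))\le C/Q^2$. $\square$

From now on $\lambda=\log(1/\delta)$. Let $\kappa(z,z')=e^{-|z-z'|^2/2}$. Let $\kappa_n$ be its Mercer truncation to total degree at most $n$ under $\mathcal N(0,Z^2I)$, and let $\kappa_\infty=\kappa$. Appendix B shows that, for $Z\ge1$,

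$$(\kappa-\kappa_n)(z,z)\le CZ^de^{-n/(4Z)}\qquad\text{on }[0,Z]^d.\tag{7}$$

**Lemma 8.** *For $0<\delta<c$ there are $Z\asymp\delta^{-s/d}\lambda^2$ and an embedding into $[0,Z]^d$ with the following property. For all $X$ and all $CZ\lambda\le n\le\infty$, the matrix $\Sigma=(\kappa_n(z_i,z_j))_{ij}$ satisfies*

$$\mathrm{Tr}\big((\Sigma+\sigma^2I)^{-1}K\big)\le C(N\delta^2+Z^d).$$

*Proof.* Put $b=\lceil\delta^{-1/d}\rceil$, $q=\lceil C\lambda^2\delta^{-1/\nu}\rceil$ and $Z=Cqb^{D-d}$. By Lemma 7, choose $\theta(x)$, constant on the cells of a grid of mesh $\delta$, with $M\theta(x)$ within $C\delta$ of $x$ modulo $2\pi$. Set $g(x)=Z\theta(x)/(2\pi)$.

Fix a Gevrey cutoff $\chi$ that equals one on the cube, is supported in $(-\pi,\pi)^D$, and satisfies $|\hat\chi(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. Let $|\omega|\le q$. The Fourier coefficients of $\chi(x)e^{\mathrm i\omega\cdot x}$ obey $|c_{\mathbf k}|\le Ce^{-c\sqrt{|\mathbf k-\omega|}}$. So the partial sum over $|\mathbf k|\le2q$ is within $\delta$ of $e^{\mathrm i\omega\cdot x}$ on the cube, and is $C(1+|\omega|)$-Lipschitz. Evaluating it at $M\theta(x)$ gives

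$$\Big|e^{\mathrm i\omega\cdot x}-\sum_{|\mathbf k|\le2q}c_{\mathbf k}\,e^{\mathrm i\xi_{\mathbf k}\cdot g(x)}\Big|\le C(1+|\omega|)\delta,\qquad\xi_{\mathbf k}=2\pi M^\top\mathbf k/Z.$$

Here $\sum|c_{\mathbf k}|\le C$, and $|\xi_{\mathbf k}|\le1$ by the choice of $Z$.

For $|\xi|\le1$, define

$$h_\xi(z)=(2\pi)^{-d/2}e^{|\xi|^2/2}\int_{[-Z,2Z]^d}\kappa(z,u)e^{\mathrm i\xi\cdot u}\,du .$$

On $[0,Z]^d$ this is within $Ce^{-Z^2/2}\le\delta$ of $e^{\mathrm i\xi\cdot z}$. Its squared norm in the reproducing kernel Hilbert space (RKHS) of $\kappa$ is at most $CZ^d$. So $h=\sum c_{\mathbf k}h_{\xi_{\mathbf k}}$ also has squared norm at most $CZ^d$.

Truncate the Mercer expansion of $h$ at degree $n$. This gives a function $\tilde h$ of no larger norm in the RKHS of $\kappa_n$. By Cauchy–Schwarz and (7), $|h-\tilde h|\le\delta$ on $[0,Z]^d$. The variational formula for ridge regression now yields

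$$e_\omega^*(\Sigma+\sigma^2I)^{-1}e_\omega\le\sigma^{-2}\sum_i|e^{\mathrm i\omega\cdot x_i}-\tilde h(z_i)|^2+\|\tilde h\|_{\kappa_n}^2\le CN(1+|\omega|)^2\delta^2+CZ^d.$$

For $|\omega|>q$ the left side is at most $N/\sigma^2$, and $\int_{|\omega|>q}S\le C\delta^2$. Integrating against $S$ finishes the proof. $\square$

To prove (i), take $\delta^2=c\varepsilon$ and $n=\lceil CZ\lambda\rceil$. The rank $r=\binom{n+d}d$ lies between $cZ^d$ and $C\delta^{-s}\lambda^{3d}$. Since $\|\Sigma\|\le N$, we have $\log\det(I+\Sigma/\sigma^2)\le r\log(1+N/\sigma^2)$. Apply Prop 1(a) and Lemma 8. $\square$

### Proof of Theorem 3(ii)

We use the following bound.

**Theorem 9** (Warren 1968; see Goldberg and Jerrum 1995 for this form). *If $M\ge\ell$, then $M$ real polynomials of degree at most $\Delta$ in $\ell$ variables realize at most $(8e\Delta M/\ell)^\ell$ sign vectors in $\{-,0,+\}^M$.*

Say that a subspace $V\subset\mathbb R^N$ has **type $(J,n)$** if there are labels $c_i\in\{1,\dots,J\}$, points $z_i\in\mathbb R^d$ and weights $w_i>0$ such that every $v\in V$ has the form $v_i=w_i\,p_{c_i}(z_i)$, with real polynomials $p_1,\dots,p_J$ of degree at most $n$. Let $\Pi_V$ be the orthogonal projection onto $V$. The next lemma underlies all our lower bounds.

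**Lemma 10.** *Let $0<\delta<c$, and let $J,n\ge1$ be integers with*

$$Jn^d\le c\,\min\{\delta^{-s}\lambda^{-3d},\;N\lambda^{-2}\}.$$

*With probability at least $1-2e^{-N/32}$, every $V$ of type $(J,n)$ has $\mathrm{Tr}((I-\Pi_V)K)>\delta^2N$.*

*Proof.* For the Matérn kernel, let $t=2^{-L}$ be the power of two in $[C_0\delta^{1/\nu},2C_0\delta^{1/\nu})$, with $C_0$ chosen in Step 2. For the Gaussian kernel, let $t=1$ and $L=0$. In both cases $t\asymp\delta^{1/\nu}$, $L\le C\lambda$ and $t/\delta\ge\delta^{-c}$.

Fix $\gamma>0$ with $2\gamma D\|\mu\|_\infty\le1/8$, where $\|\mu\|_\infty$ is the density bound. Call $i$ *regular* if every coordinate $x_i^j$ is at distance at least $\gamma t$ from $t\mathbb Z$. By Hoeffding's inequality, at most $N/4$ indices are irregular, except with probability $e^{-N/32}$.

Assume this, and suppose some $V$ of type $(J,n)$ has $\mathrm{Tr}((I-\Pi_V)K)\le\delta^2N$. We show that $X$ then lies in a fixed set of probability at most $e^{-N}$.

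*Step 1: ratios of vectors in $V$ give the coordinates.* There is a Gaussian function $f_0>0$ such that $f_0$ and all $f_j(x)=x^jf_0(x)$ lie in the RKHS of $k$. For the Gaussian kernel take $f_0=k(\cdot,0)$. For the Matérn kernel any Gaussian works.

Put $v^j=\Pi_Vf_j(X)$ for $0\le j\le D$. Since $f_j(X)f_j(X)^\top\preceq\|f_j\|_k^2K$, we have $|v^j-f_j(X)|^2\le C\delta^2N$. By Markov's inequality, all but $N/8$ indices satisfy $v_i^0>0$ and

$$|v_i^j/v_i^0-x_i^j|\le C\delta\qquad(1\le j\le D).\tag{8}$$

*Step 2: ratios also give the first $L$ binary digits.* This step is empty for the Gaussian kernel. Fix $j$ and $1\le l\le L$, and let $\xi$ be $2^l\pi$ times the $j$th unit vector. We have $S(\omega)\ge c\,2^{-l(2\nu+D)}$ for $|\omega|\le5\cdot2^l$. Averaging over $|\omega|\le2^l$ and using (2), we find $\omega$ such that $u=\Pi_Ve_{\omega+\xi}$ and $u'=\Pi_Ve_\omega$ satisfy

$$|u-e_{\omega+\xi}|^2+|u'-e_\omega|^2\le C\,4^{l\nu}\delta^2N.$$

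The number of entries at which either error exceeds $\gamma2^{l-L}/4$ is at most

$$C\,(\delta t^{-\nu})^2\,4^{(\nu-1)(l-L)}N.$$

Since $\nu>1$ and $\delta t^{-\nu}\le C_0^{-\nu}$, these numbers sum over $j$ and $l$ to at most $N/8$ when $C_0$ is large.

At every other index, $\zeta_i^{jl}=\mathrm{Im}(u_i/u_i')$ is within $\gamma2^{l-L}$ of $\sin(2^l\pi x_i^j)$. If $i$ is regular, this sine has absolute value at least $2\gamma2^{l-L}$. Hence $\delta\le\gamma t\le|\zeta_i^{jl}|\le2$, and $\zeta_i^{jl}<0$ exactly when the $l$th binary digit of $x_i^j$ is one.

Choose a set $G$ of $m=\lceil N/2\rceil$ regular indices that were discarded in neither step.

*Step 3: a rational function of low degree gives $x_i^j\bmod t$.* Put $h=\lceil\log_2(1/\delta)\rceil$ and

$$P(\zeta)=\prod_{l=0}^h(\zeta+2^{-l})^h,\qquad H(\zeta)=\frac{P(-\zeta)^2}{P(\zeta)^2+P(-\zeta)^2}.$$

For $\delta\le\zeta\le2$, every ratio $|2^{-l}-\zeta|/(2^{-l}+\zeta)$ is at most one, and one of them is at most $1/3$. So $H(\zeta)\le9^{-h}\le\delta$ and $H(-\zeta)=1-H(\zeta)\ge1-\delta$. Together with (8), this shows that for $i\in G$,

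$$R_i^j=\frac{v_i^j}{v_i^0}-\sum_{l=1}^L2^{-l}H(\zeta_i^{jl})\quad\text{is within }C\delta\text{ of }x_i^j\bmod t.\tag{9}$$

*Step 4: counting.* Fix $G$ and the labels on $G$, for which there are at most $2^NJ^m$ choices. Let $\Theta\in\mathbb R^p$ list the coefficients of the polynomials that represent the $v^j$ and the real and imaginary parts of all the $u,u'$. Then $p\le CJn^d\lambda\le m$.

The weights $w_i$ cancel in every ratio. So $\zeta_i^{jl}$ and $R_i^j$ are fixed rational functions of $(z_i,\Theta)$, of degree at most $\Delta=Cn\lambda^3$. Their denominators can be taken to be sums of squares that are positive at the actual values.

Consider the numerators of all $\zeta_i^{jl}$ and of all $R_i^j-a\delta$, for $i\in G$ and integers $0\le a\le t/\delta$. These are of order $mt/\delta$ polynomials in the $dm+p$ variables $((z_i)_{i\in G},\Theta)$. By Thm 9 they realize at most $(C\Delta t/\delta)^{dm+p}$ sign vectors. The set of these sign vectors does not depend on $X$.

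The actual sign vector gives the first $L$ digits of each $x_i^j$. By (9), it also gives the remainder $x_i^j\bmod t\in[0,t)$ to within $C\delta$. It therefore confines $(x_i)_{i\in G}$ to a box of probability at most $(C\delta^D)^m$. Since $t^d\delta^{D-d}\asymp\delta^s$, all these boxes together have probability at most

$$2^NJ^m\,(C\Delta t/\delta)^{dm+p}\,(C\delta^D)^m\le\big(CJn^d\lambda^{3d}\delta^s\big)^m\,(C\Delta t/\delta)^p .$$

As $n\le\delta^{-s}$, the last factor is at most $\exp(CJn^d\lambda^2)\le e^m$. The whole expression is at most $e^{-N}$ when $c$ is small. $\square$

To prove (ii), let $V$ be the range of $\Sigma$. It has type $(1,n)$ with $n^d\le Cr$. By (3) and $N\ge\varepsilon^{-1-s/2}$, Prop 1(b) applies with $T=C\varepsilon N$. Since $(I-\Pi_V)\Sigma=0$, it gives $\mathrm{Tr}((I-\Pi_V)K)\le\delta^2N$ with $\delta^2=C\varepsilon$.

Apply Lemma 10 with $J=1$ and the largest degree it allows. The first term of its minimum is the smaller one, because $N\ge\delta^{-s}$. On the event of the lemma, $n$ must exceed that degree, so $n^d\ge c\,\delta^{-s}\lambda^{-3d}$. $\square$

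### Proof of Proposition 4

Let $R=\max_{i,l}|\eta_l\cdot z_i|$ and $n=\lceil C(R+\log N)\rceil$. In

$$\Sigma_{ij}=\frac am\sum_l\mathrm{Re}\big(e^{\mathrm i\eta_l\cdot z_i}e^{-\mathrm i\eta_l\cdot z_j}\big),$$

replace $e^{\mathrm i\eta_l\cdot z_i}$ by its Taylor polynomial of degree less than $n$. Each entry changes by at most $a(eR/n)^n\le1/N$. So $\|(I-\Pi_V)\Sigma\|\le1$ for a subspace $V$ of type $(1,n)$. Conclude as in Thm 3(ii). $\square$

### Proof of Theorem 5

For the upper bound, use Lemma 8 with $\delta=N^{-1/(s+2)}$ and the untruncated kernel. By (7), truncating at degree $n=\lceil CZ\log N\rceil$ removes a positive semidefinite matrix of trace at most one. Hence

$$\log\det(I+\Sigma/\sigma^2)\le Cn^d\log N\le C\delta^{-s}(\log N)^{3d+1}.$$

Since $N\delta^2=\delta^{-s}=N^{s/(s+2)}$, Prop 1(a) gives the claim.

For the lower bound, we show that an exact latent model with few large eigenvalues is nearly piecewise polynomial.

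**Lemma 11.** *Suppose an exact latent model has at most $T$ eigenvalues of size $4\sigma^2$ or more, where $T\ge1$. Then $\|(I-\Pi_V)\Sigma\|\le C\log N$ for some $V$ of type $(J,n)$ with $J\le CT(\log N)^{1+d/2}$ and $n\le C\log N$.*

*Proof.* The part of $\rho$ outside $[N^{-\alpha},N^\alpha]$ contributes a matrix of norm at most one. Split the rest into $O(\log N)$ ranges $2^l\le u<2^{l+1}$, with masses $a_l$ and matrices $\Sigma_l\preceq\Sigma$. Then

$$a_l\,e^{-2\cdot4^l|z_i-z_j|^2}\le(\Sigma_l)_{ij}\le a_l\,e^{-4^l|z_i-z_j|^2/2}.\tag{10}$$

Fix $l$ and tile $\mathbb R^d$ by half-open dyadic cubes of side $2^{-l}$. Let $N_Q$ count the indices with $z_i\in Q$. Call $Q$ *heavy* if $a_lN_Q\ge8\sigma^2e^{2d}$, and *light* otherwise.

Split the cubes into $C$ classes by their position modulo a large integer, so that within a class $\sum_{Q'\ne Q}e^{-4^l\mathrm{dist}(Q,Q')^2/2}\le e^{-2d}/2$. Let $v\in\mathbb R^N$ equal a constant $v_Q$ on each heavy cube of one class, and vanish elsewhere. By (10) and diagonal dominance,

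$$v^\top\Sigma v\ge v^\top\Sigma_lv\ge\tfrac12e^{-2d}a_l\sum_Q(N_Qv_Q)^2\ge4\sigma^2|v|^2.$$

So each class has at most $T$ heavy cubes. *Mark* every cube within distance $C2^{-l}\sqrt{\log N}$ of a heavy one. At most $CT(\log N)^{d/2}$ cubes are marked.

We have $e^{-u^2|z-z_j|^2/2}=\mathbb E\,e^{\mathrm i\xi\cdot(z-z_j)}$ with $\xi\sim\mathcal N(0,u^2I)$. On a cube with corner $o$, the Taylor polynomial of this function of degree less than $n$ has error at most $\mathbb E|\xi\cdot(z-o)|^n/n!\le(C/n)^{n/2}$. This is at most $N^{-\alpha-1}$ for $n=\lceil C\log N\rceil$. Integrate these polynomials against $\rho$ over the $l$th range to define the rows of a matrix $P_l$ for which $z_i$ lies in a marked cube. Set its other rows to zero.

An entry of $\Sigma_l-P_l$ has size at most $1/N$ if its row is marked. The same holds if its row is unmarked and its column is heavy. The remaining entries form a submatrix of the block of $\Sigma_l$ on light indices. That block is symmetric and nonnegative, and by (10) its row sums are at most $C$. Hence $\|\Sigma_l-P_l\|\le C$.

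Label each $i$ by the smallest marked cube, over all $l$, that contains $z_i$, with one extra label if there is none. Dyadic cubes are nested or disjoint, so the label determines every marked cube containing $z_i$. The columns of $\sum_lP_l$ therefore span a subspace of the stated type. Summing the errors over $l$ finishes the proof. $\square$

Put $T=N^{s/(s+2)}(\log N)^{-5d}$, and suppose that $\mathrm{KL}\le T$ or $\mathrm{Err}\le T$. By (3), Prop 1(b) applies with $2T$. Lemma 11 and (4) then give a subspace $V$ of type $(J,n)$, with

$$J=\lceil CT(\log N)^{1+d/2}\rceil,\qquad n=\lceil C\log N\rceil,\qquad\mathrm{Tr}((I-\Pi_V)K)\le CT\log^2N=:\delta^2N.$$

The numbers $J,n,\delta$ do not depend on $X$, and $\lambda\asymp\log N$. Using $s\ge1$,

$$Jn^d\le CN^{\frac s{s+2}}(\log N)^{1-7d/2},\qquad\delta^{-s}\lambda^{-3d}\ge cN^{\frac s{s+2}}(\log N)^{-1-d/2}.$$

Since $1-7d/2<-1-d/2$ and $Jn^d=o(N\lambda^{-2})$, Lemma 10 applies for large $N$. It excludes such a $V$ with probability at least $1-2e^{-N/32}$. $\square$

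### Proof of Proposition 6

The predictive covariances are $K'+\sigma^2I$ and $\Sigma'+\tau^2I$, where $0\preceq K'\preceq K$ and $0\preceq\Sigma'\preceq\Sigma$. Ignoring the difference of the predictive means only lowers the divergence. The range of $\Sigma'$ lies in the range $V$ of $\Sigma$, and (3) also holds for $K'$ by monotonicity. Prop 1(b) thus gives $\mathrm{Tr}((I-\Pi_V)K')\le C\varepsilon N$.

In the feature space of $k$, the posterior covariance operator is $\big(I+\sigma^{-2}\sum_xk(\cdot,x)\otimes k(\cdot,x)\big)^{-1}$, where the sum runs over training inputs. Each summand has norm one, so $K'\succeq K/(1+N_0/\sigma^2)$. Hence $\mathrm{Tr}((I-\Pi_V)K)\le C\varepsilon'N$. The event of Lemma 10 involves only $X$ and covers all $V$ at once, so we conclude as in Thm 3(ii). $\square$

## B Mercer Expansion of the Latent Gaussian Kernel

We prove (7). Put $\beta=(1+4Z^2)^{1/4}$ and $\varrho=(\beta^2-1)/(\beta^2+1)$. In one dimension, under $\mathcal N(0,Z^2)$, the kernel $\kappa$ has eigenvalues $(1-\varrho)\varrho^l$ for $l\ge0$. Its orthonormal eigenfunctions are

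$$\varphi_l(z)=\Big(\frac{\beta}{2^l\,l!}\Big)^{1/2}e^{-(\beta^2-1)z^2/(4Z^2)}\,H_l\Big(\frac{\beta z}{\sqrt2\,Z}\Big),$$

where $H_l$ is the Hermite polynomial (Rasmussen and Williams 2006, Sec 4.3.1).

Cramér's inequality $H_l(u)^2\le C\,2^l\,l!\,e^{u^2}$ gives $\varphi_l(z)^2\le C\beta e^{z^2/(2Z^2)}$. Also $(1-\varrho)\beta\le1$, and $\varrho\le e^{-1/(2Z)}$ for $Z\ge1$. So the $l$th term in the expansion of $\kappa(z,z)$ is at most $Ce^{-l/(2Z)}$ when $|z|\le Z$. Taking products over the $d$ coordinates,

$$(\kappa-\kappa_n)(z,z)\le C\sum_{l_1+\dots+l_d>n}e^{-(l_1+\dots+l_d)/(2Z)}\le Ce^{-n/(4Z)}\big(1-e^{-1/(4Z)}\big)^{-d}\le CZ^de^{-n/(4Z)}.\qquad\square$$
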